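\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
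\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\one}{1_{\cE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Convergence Rate Analysis of SOAP with Its Own Eigenbasis:\\ Full-Matrix Whitening from a Short Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rates of SOAP hold for arbitrary orthogonal projection matrices, so they cannot explain why its eigenbasis helps. We analyze the eigenbasis itself, for noise-dominated gradients whose covariance is within a constant factor of an unknown Kronecker product $\Sigma$. Up to polylogarithmic factors, SOAP attains the rate of coordinate-wise adaptation in the best orthonormal basis. For power-law spectra it attains the rate of SGD preconditioned by the exact $\Sigma^{-1/2}$. No eigengap is required, and the averaging window can be constant, or logarithmic when momentum is used. On the same problem class and with the same window, the momentum-free forms of Adam, Shampoo, Muon, and even full-matrix Adam are slower by a power of the dimension.
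\end{abstract}

\section{Introduction}

Many optimizers for deep networks are motivated by one ideal, which is to multiply the stochastic gradient by the inverse square root of its second moment $\Sigma$. Adam \citep{adam} keeps the diagonal of $\Sigma$, Shampoo \citep{shampoo} keeps two Kronecker factors, and Muon \citep{muon} orthogonalizes the momentum. SOAP \citep{soap} runs Adam in the eigenbasis of Shampoo's factors. It performs very well in language model training, although these factors have thousands of rows and are typically averaged over a few dozen steps.

Existing theory does not account for this. \citet{lilin} gave the first convergence rate of SOAP for $m\times n$ parameters, with a dimension factor $\sqrt{mn}$, and \citet{sun} reduced the factor to $\sqrt{m+n}$ in the nuclear norm. Both analyses allow arbitrary orthogonal matrices, so they give SOAP exactly the guarantee that they give Adam. \citet{soap} and \citet{lu} do use the eigenbasis, but they replace the moving averages by exact expectations. For Kronecker $\Sigma$, this idealization makes SOAP coincide with a form of Shampoo. It also removes the sampling error, which can severely distort the small eigenvalues \citep{liu}. Rates without explicit dimension factors are known for AdaGrad in a given basis \citep{jiang} and for one-sided Shampoo \citep{xie}. We know of no convergence rate showing that the basis which SOAP actually computes is better than the identity.

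This paper proves such a rate. Suppose that the noise covariance is comparable to an unknown $\Sigma=\A\otimes\B$ with power-law spectra, and that the curvature is bounded by $H=L\Sigma^s$. Under the assumptions in Section \ref{sec:assumption}, Algorithm \ref{alg} satisfies
\begin{equation}\label{intro-rate}
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|_{\Sigma^{-1/2}}^2\right]\le\widetilde{\mathcal O}\left(\sqrt{\frac{(f(\X_1)-f^*)\tr H}{K}}\right)
\end{equation}
up to a term of order $1/K$. This is the standard rate of the ideal iteration $\X_{k+1}=\X_k-\eta\Sigma^{-1/2}\G_k$. We prove it without momentum for every $\beta\in(0,1)$ (Theorem \ref{thm1}), and with momentum for $s=1/2$ and a logarithmic window (Theorem \ref{thm2}). For arbitrary spectra, Theorem \ref{thm1} matches the coordinate-wise rate in the best basis. Theorem \ref{thm3} shows that momentum-free SGD, Adam, Shampoo, Muon, and full-matrix Adam, with any fixed $\beta$, miss (\ref{intro-rate}) by a factor $\max\{m,n\}^{1/4}$ however their constant step size and damping are tuned.

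The proof cannot rely on $\bL_k$ and $\bR_k$ being accurate, because with a short window their eigenvalues are wrong by powers of the dimension; see (\ref{wrong}). We show that their ordered eigenvectors still sort the directions by variance, whatever the averaging weights. SOAP then measures each variance on gradients that the basis has not yet seen. Thus the conditional independence isolated by \citet{lilin} is what lets $\V_k$ replace the wrong eigenvalues by correct ones. Re-estimating eigenvalues in a Kronecker eigenbasis is due to \citet{george}, and doing so on held-out samples is a known method in covariance estimation \citep{lam}.

\begin{algorithm}[t]
\caption{SOAP, with $K_0$ warm-up steps that only collect statistics}
\label{alg}
\begin{algorithmic}
\STATE Hyper parameters: $\eta,\theta,\beta,\varepsilon,T,K_0$
\STATE Set $\X_k=\X_1$ for $k\le0$ and $\M_0=\0$. Start $\V,\bL,\bR$ at $\0$ and $\bP,\bQ$ at any orthogonal matrices.
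\FOR{$k=1-K_0,\cdots,K$}
\STATE $\G_k=\mbox{GradOracle}(\X_k)$
\STATE $\G_k'=\bP_{k-1}^T\G_k\bQ_{k-1}$, \quad $\V_k=\beta\V_{k-1}+(1-\beta)(\G_k')^2$
\IF{$k\ge1$}
\STATE $\M_k=\theta\M_{k-1}+(1-\theta)\G_k$
\STATE $\U_k=\bP_{k-1}\frac{\bP_{k-1}^T\M_k\bQ_{k-1}}{\sqrt{\V_k+\varepsilon}}\bQ_{k-1}^T$, \quad $\X_{k+1}=\X_k-\eta\U_k$
\ENDIF
\STATE $\bL_k=\beta\bL_{k-1}+(1-\beta)\G_k\G_k^T$, \quad $\bR_k=\beta\bR_{k-1}+(1-\beta)\G_k^T\G_k$
\IF{$k\bmod T=0$}
\STATE $\bP_k,\bQ_k=$ eigenvectors of $\bL_k,\bR_k$ by decreasing eigenvalue, with ties broken arbitrarily
\ELSE
\STATE $\bP_k=\bP_{k-1}$, $\bQ_k=\bQ_{k-1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Problem Settings, Notations, and Assumptions}\label{sec:assumption}

The goal is to minimize a possibly nonconvex $f:\mathbb R^{m\times n}\to\mathbb R$, where $m\ge n$ without loss of generality. Let $f^*=\inf f$, fix $\Delta>0$ with $f(\X_1)-f^*\le\Delta$, and write $\nabla_k=\nabla f(\X_k)$. The norms $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$, and $\|\cdot\|_1$ are the Frobenius, spectral, nuclear, and entrywise $\ell_1$ norms. Squares, roots, and quotients in Algorithm \ref{alg} are entrywise; other powers of matrices are matrix powers. The history through step $k$ is $\F_k$, and $\E_k=\E[\,\cdot\,|\F_{k-1}]$.

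Let $\A,\B\succ\0$ have eigenvalues $a_1\ge\dots\ge a_m$ and $b_1\ge\dots\ge b_n$. The algorithm is not given these matrices. We regard $\Sigma=\A\otimes\B$ as the operator $\X\mapsto\A\X\B$, and put $\|\X\|_{\cH}^2=\langle\X,\cH\X\rangle$ for a positive operator $\cH$. We abbreviate
\[
\|\cdot\|_+=\|\cdot\|_{\Sigma^{1/2}},\qquad\|\cdot\|_-=\|\cdot\|_{\Sigma^{-1/2}},\qquad S=\tr\Sigma^{1/2},\qquad N=\frac1{1-\beta}.
\]
Assumptions 1--3 below are always in force. Assumptions 4 and 5 are used only where stated.
\begin{enumerate}
\item Smoothness: $\|\nabla f(\Y)-\nabla f(\X)\|_{H^{-1}}\le\|\Y-\X\|_H$ for all $\X,\Y$, where $H=L\Sigma^s$ and $s\in[0,1]$.
\item Nearly Kronecker noise: $\G_k=\nabla_k+\A^{1/2}\Z_k\B^{1/2}$, where the conditional law of $\Z_k$ satisfies
\[
\E_ke^{\langle\Z_k,\Y\rangle}\le e^{\|\Y\|_F^2/2},\qquad\E_ke^{-\|\cT\Z_k+\x\|^2}\le e^{-\|\cT\|_F^2/\kappa}
\]
for every matrix $\Y$, every linear map $\cT$ into a Euclidean space with $\|\cT\|_{op}\le1$, and every vector $\x$.
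\item Bounded signal-to-noise ratio: $\|\A^{-1/2}\nabla f(\X)\B^{-1/2}\|_{op}\le1$ for all $\X$.
\item Symmetry: given $\F_{k-1}$, every linear functional of $\Z_k$ is symmetric and unimodal.
\item Power-law spectra: there are $D\ge1$ and $1<\alpha_1\le\alpha_2$ such that, for all $i\le j$, both $a_i/a_j$ and $b_i/b_j$ lie between $D^{-1}(j/i)^{\alpha_1}$ and $D(j/i)^{\alpha_2}$.
\end{enumerate}
In Assumption 1, $s=0$ is ordinary smoothness, and $s=1$ bounds the Hessian by a multiple of $\Sigma$. Assumption 2 implies that $\Z_k$ has conditional mean zero and covariance at most the identity. Assumptions 2 and 4 hold for conditionally Gaussian noise with covariance between $(2/\kappa)\Sigma$ and $\Sigma$, by the Gaussian integral and $1+2x\ge e^x$ on $[0,1]$. That covariance may depend on the history and need not be a Kronecker product. Assumption 3 holds whenever $\Sigma$ dominates the uncentered second moment of the stochastic gradient. A larger constant in it can be absorbed by enlarging $\Sigma$ and $\kappa$. Assumption 5 allows eigenvalues of large multiplicity. These conditions are stronger than the bounded variance assumed by \citet{lilin} and \citet{sun}. In particular, they exclude heavy-tailed noise and rank-deficient minibatch gradients.

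Throughout Section \ref{sec:upper}, $\beta\in(0,1)$, $T\ge1$, and $0<\varepsilon\le a_mb_n$ are arbitrary, and
\begin{equation}\label{ell}
\ell=\left\lceil100\ln\frac{2mnKTNa_1b_1}{\varepsilon}\right\rceil,\qquad\tau=T+\lceil m/n\rceil+\lceil N\ell\rceil,\qquad K_0=2\tau.
\end{equation}
Constants $C,C_0,C_1$ depend only on $\kappa$, and on $D,\alpha_1,\alpha_2$ when Assumption 5 is used. We write $x\lesssim y$ for $x\le\ell^Cy$, also in the positive semidefinite order. We do not optimize these exponents.

\section{Convergence Rate of SOAP}\label{sec:upper}

Our first theorem has two parts. Rate (\ref{rate1}) uses the measure of \citet{lilin}. In a fixed orthonormal basis with coordinate-wise smoothness constants $L_e$ and noise levels $\sigma_e$, the corresponding term for AdaGrad is $(\Delta\sum_eL_e(\sum_e\sigma_e)^2/K)^{1/4}$ \citep{jiang}. If $H\preceq\diag(L_e)$ and $\sigma_e^2=\Sigma_{ee}$, then $\sum_eL_e\ge\tr H$ and $\sum_e\sigma_e\ge S$, and the eigenbasis of $\Sigma$ attains both bounds. So (\ref{rate1}) is this term in the best basis. For flat spectra it reproduces the factor $\sqrt{mn}$, and the nuclear-norm bound of \citet{sun} is then better. For $a_i=b_i=i^{-\alpha}$ with $\alpha\ge2$ and $s\ge1/2$, it replaces both $\sqrt{mn}$ and $\sqrt{m+n}$ by a polylogarithm. Rate (\ref{rate2}) removes the random projection matrices from the left-hand side. By the Cauchy--Schwarz inequality, $\sqrt S\|\nabla_k\|_-$ also bounds the $\ell_1$ norm of $\nabla_k$ in the true eigenbasis of $\Sigma$.

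\begin{theorem}\label{thm1}
Under Assumptions 1--4, run Algorithm \ref{alg} with $\theta=0$, $K\ge N$, and $\eta=\sqrt{\Delta/(K\tr H)}$. Then
\begin{equation}\label{rate1}
\frac1K\sum_{k=1}^K\E\|\nabla_k\|_*\le\frac1K\sum_{k=1}^K\E\left\|\bP_{k-1}^T\nabla_k\bQ_{k-1}\right\|_1\lesssim\sqrt[4]{\frac{S^2\Delta\tr H}{K}}+\frac SK.
\end{equation}
If Assumption 5 also holds, then with $L_0=\|H\Sigma^{-1/2}\|_{op}$,
\begin{equation}\label{rate2}
\frac1K\sum_{k=1}^K\E\|\nabla_k\|_{\Sigma^{-1/2}}^2\lesssim\sqrt{\frac{\Delta\tr H}{K}}+\frac{\tau^2L_0\Delta+S}{K}.
\end{equation}
\end{theorem}

The surrogate $\widetilde\V_k$ below follows \citet{lilin}, the use of unimodal noise follows \citet{bernstein}, and the logarithmic telescoping is from \citet{defossez}. The new ingredient is Lemma \ref{lem:basis}.

\begin{proof}
Define the $\F_{k-1}$-measurable quantities
\begin{equation}\label{d-def}
d_{k,i,j}=(\bP_{k-1}^T\A\bP_{k-1})_{ii}(\bQ_{k-1}^T\B\bQ_{k-1})_{jj},\qquad\widetilde\V_{k,i,j}=\beta\V_{k-1,i,j}+4(1-\beta)d_{k,i,j},
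\end{equation}
and let $u_{k,i,j}=\G'_{k,i,j}/\sqrt{\V_{k,i,j}+\varepsilon}$. Fix $k,i,j$ and condition on $\F_{k-1}$. Then $\G'_{k,i,j}=\mu+\xi$, where $\mu=(\bP_{k-1}^T\nabla_k\bQ_{k-1})_{ij}$. Assumptions 2 and 3 bound both $\E_k\xi^2$ and $\mu^2$ by $d_{k,i,j}$. By Khinchine's representation of symmetric unimodal laws, $\xi$ is uniform on $[-R,R]$ for a random $R\ge0$, and $\E_kR^2=3\E_k\xi^2$. With $v=\beta\V_{k-1,i,j}+\varepsilon$, integration over $[-R,R]$ gives
\begin{align*}
\mu\,\E_ku_{k,i,j}&=\E_k\frac{2\mu^2}{\sqrt{v+(1-\beta)(R+\mu)^2}+\sqrt{v+(1-\beta)(R-\mu)^2}}\\
&\overset a\ge\E_k\frac{\mu^2}{\sqrt{v+(1-\beta)(R^2+\mu^2)}}\overset b\ge\frac{\mu^2}{\sqrt{\widetilde\V_{k,i,j}+\varepsilon}},
\end{align*}
by concavity of $x^{1/2}$ in $\overset a\ge$ and convexity of $x^{-1/2}$ in $\overset b\ge$. Let $\Phi_k\ge0$ be the sum of the last expression over $i,j$, so that $\E_k\langle\nabla_k,\U_k\rangle\ge\Phi_k$. Assumption 1 gives
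\begin{equation}\label{descent}
f(\X_{k+1})\le f(\X_k)-\eta\langle\nabla_k,\U_k\rangle+\frac{\eta^2}2\|\U_k\|_H^2.
\end{equation}

Let $\cE$, $\bar a_i$, and $\bar b_j$ be as in Lemma \ref{lem:basis}. On $\cE$, part (i) of that lemma and operator monotonicity of $x^s$ give
\[
\|\U_k\|_H^2\lesssim L\sum_{i,j}(\bar a_i\bar b_j)^su_{k,i,j}^2.
\]
These coefficients do not depend on $k$, although the basis does. We claim that $\sum_ku_{k,i,j}^2\lesssim K$ on $\cE$. For $\beta\le1/2$ this follows from $u_{k,i,j}^2\le N\le2$. Otherwise, we sum
\[
(1-\beta)u_{k,i,j}^2=1-\frac{\beta\V_{k-1,i,j}+\varepsilon}{\V_{k,i,j}+\varepsilon}\le\ln\frac{\V_{k,i,j}+\varepsilon}{\beta(\V_{k-1,i,j}+\varepsilon)}
\]
and use part (ii) to obtain $\sum_ku_{k,i,j}^2\le2K+CN\ell\lesssim K$. Outside $\cE$ we have $\|\U_k\|_H^2\le mnN\tr H$. Since $\Pr(\cE^c)\le1/(mnNK)$, these bounds and (\ref{descent}) yield
\begin{equation}\label{energy}
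\sum_{k=1}^K\E\|\U_k\|_H^2\lesssim K\tr H,\qquad\sum_{k=1}^K\E\Phi_k\lesssim\frac\Delta\eta+\eta K\tr H=2\sqrt{K\Delta\tr H}.
\end{equation}

On $\cE$ we have $\widetilde\V_{k,i,j}+\varepsilon\lesssim\bar a_i\bar b_j$, and hence
\[
\left\|\bP_{k-1}^T\nabla_k\bQ_{k-1}\right\|_1^2\le\Phi_k\sum_{i,j}\sqrt{\widetilde\V_{k,i,j}+\varepsilon}\lesssim S\Phi_k.
\]
Outside $\cE$, Assumption 3 bounds this $\ell_1$ norm by $\sqrt{mn}\|\nabla_k\|_F\le\sqrt{mn}\,S$. Jensen's inequality, (\ref{energy}), and $\|\cdot\|_*\le\|\cdot\|_1$ now give (\ref{rate1}). Under Assumption 5 we have $\|\nabla_k\|_{\cD_k^{-1}}^2\lesssim\Phi_k$ on $\cE$, with $\cD_k$ defined in (\ref{D-def}). Substituting (\ref{energy}) into Lemma \ref{lem:avg} gives (\ref{rate2}).
\end{proof}

With momentum, the symmetry assumption can be dropped. We take $s=1/2$, so that $f$ is $L$-smooth in $\|\cdot\|_+$, the measure $\|\cdot\|_-$ is the dual norm, and $\tr H=LS$.

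\begin{theorem}\label{thm2}
Let Assumptions 1--3 and 5 hold with $s=1/2$, and let $N\ge4\kappa\ell$. There is $\Gamma=\ell^C$ such that Algorithm \ref{alg} with $1-\theta=\min\{1/\tau,\sqrt{L\Delta/(KS)}\}$ and $\eta=(1-\theta)/(3L\Gamma)$ satisfies
\[
\frac1K\sum_{k=1}^K\E\|\nabla_k\|_{\Sigma^{-1/2}}^2\lesssim\sqrt{\frac{\Delta\tr H}{K}}+\frac{\tau L\Delta+S}{K}.
\]
\end{theorem}

We follow the descent argument of \citet{lilin}, with $\Sigma^{1/2}/\Gamma$ in place of their lower bound $\sqrt\varepsilon$ on the preconditioner. The momentum error is unrolled as in \citet{cutkosky}.

\begin{proof}
Write $\U_k=\cH_k^{-1}\M_k$, where $\cH_k$ has eigenvalues $\sqrt{\V_{k,i,j}+\varepsilon}$ in the basis given by $\bP_{k-1},\bQ_{k-1}$. On $\cE$, parts (i), (iv), and (ii) of Lemma \ref{lem:basis} give, in this order, $\Sigma^{1/2}\lesssim\cD_k\lesssim\cH_k\lesssim\cD_k$. Choose $\Gamma=\ell^C$ so that $\cH_k\succeq\Sigma^{1/2}/\Gamma$ on $\cE$. We have
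\[
2\langle\nabla_k,\U_k\rangle=\|\nabla_k\|_{\cH_k^{-1}}^2+\|\U_k\|_{\cH_k}^2-\|\M_k-\nabla_k\|_{\cH_k^{-1}}^2.
\]
Summing (\ref{descent}) therefore gives, on $\cE$,
\begin{equation}\label{mom1}
\sum_{k=1}^K\|\nabla_k\|_{\cH_k^{-1}}^2+\left(\frac1\Gamma-L\eta\right)\sum_{k=1}^K\|\U_k\|_+^2\le\frac{2\Delta}\eta+\Gamma\sum_{k=1}^K\|\M_k-\nabla_k\|_-^2.
\end{equation}
Let $\bN_k=(1-\theta)\sum_{t=1}^k\theta^{k-t}(\G_t-\nabla_t)$. Orthogonality of martingale differences gives $\E\|\bN_k\|_-^2\le(1-\theta)S$. Moreover,
\[
\M_k-\nabla_k=-\theta^k\nabla_1-\sum_{t=2}^k\theta^{k-t+1}(\nabla_t-\nabla_{t-1})+\bN_k.
\]
Smoothness implies $\|\nabla_1\|_-^2\le2L\Delta$ and $\|\nabla_t-\nabla_{t-1}\|_-\le L\eta\|\U_{t-1}\|_+$. By Young's convolution inequality,
\[
\sum_{k=1}^K\|\M_k-\nabla_k\|_-^2\le\frac{6L\Delta}{1-\theta}+\frac{3L^2\eta^2}{(1-\theta)^2}\sum_{k=1}^K\|\U_k\|_+^2+3\sum_{k=1}^K\|\bN_k\|_-^2.
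\]
Inserting this and the value of $\eta$ into (\ref{mom1}), we obtain
\[
\sum_{k=1}^K\E\left[\one\left(\|\nabla_k\|_{\cH_k^{-1}}^2+\frac{\|\U_k\|_+^2}{3\Gamma}\right)\right]\le\frac{12\Gamma L\Delta}{1-\theta}+3\Gamma K(1-\theta)S\lesssim\sqrt{KLS\Delta}+\tau L\Delta.
\]
Lemma \ref{lem:avg} completes the proof, since $L_0=L$, $\|\cdot\|_H^2=L\|\cdot\|_+^2$, and $L\eta\tau\le1$.
\end{proof}

The next lemma describes the preconditioner that SOAP computes. Parts (ii) and (iv) say that a logarithmic window recovers all $mn$ eigenvalues of $\Sigma$ up to polylogarithmic factors. Define
\begin{equation}\label{D-def}
\cD_k=\left(\bP_{k-1}\diag(\sqrt{a_i})\bP_{k-1}^T\right)\otimes\left(\bQ_{k-1}\diag(\sqrt{b_j})\bQ_{k-1}^T\right).
\end{equation}

\begin{lemma}\label{lem:basis}
Under Assumptions 2--3, there are deterministic $\bar a_i,\bar b_j>0$ with $\sum_i\bar a_i^p\lesssim\tr\A^p$ and $\sum_j\bar b_j^p\lesssim\tr\B^p$ for all $p\in[0,1]$, and an event $\cE$ with $\Pr(\cE^c)\le1/(mnNK)$, such that on $\cE$:
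\begin{enumerate}
\item[(i)] $\bP_{k-1}^T\A\bP_{k-1}\lesssim\diag(\bar a_i)$ and $\bQ_{k-1}^T\B\bQ_{k-1}\lesssim\diag(\bar b_j)$ for $1-\tau\le k\le K$;
\item[(ii)] $\V_{k,i,j}+\varepsilon\lesssim\bar a_i\bar b_j$ for $0\le k\le K$.
\end{enumerate}
Under Assumption 5 we may take $\bar a_i=a_i$ and $\bar b_j=b_j$, and for $1\le k\le K$:
\begin{enumerate}
\item[(iii)] $\E[\one\cD_k|\F_{k-\tau}]\lesssim\Sigma^{1/2}$;
\item[(iv)] if $N\ge4\kappa\ell$, then $\V_{k,i,j}\gtrsim a_ib_j$ on $\cE$.
\end{enumerate}
\end{lemma}

We first fix notation for this proof and for Lemmas \ref{lem:eig} and \ref{lem:rm}. By orthogonal invariance, take $\A=\diag(a_i)$ and $\B=\diag(b_j)$. Fix a time $t$ by which at least $\lceil m/n\rceil$ gradients have been drawn. Place the blocks $\Y_u=\A^{-1/2}\G_u\B^{-1/2}$, $u\le t$, side by side to form a matrix $\Y$, which has at least $m$ columns. Then
\[
\bL_t=\bF\bF^T,\qquad\bF=\A^{1/2}\Y\W^{1/2},\qquad\W=\diag(w_{u,l}),\qquad w_{u,l}=(1-\beta)\beta^{t-u}b_l.
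\]
For an integer $1\le q\le m$, let $\gamma_q$ and $\omega_q$ be the largest numbers for which the truncations
\[
\A_q=\diag(\min\{1,a_i/\gamma_q\}),\qquad\W_q=\diag(\min\{1,w_{u,l}/\omega_q\})
\]
have trace $q$. Call a coordinate \emph{heavy} if its truncated entry is $1$, and \emph{light} otherwise. Each truncation has at most $q$ heavy coordinates. Also $\A\succeq\gamma_q\A_q$ and $\W\succeq\omega_q\W_q$, with equality on the light coordinates. Both levels are nonincreasing in $q$, $\gamma_1=\tr\A$, $\gamma_q\ge a_q$, and $\omega_q$ is at least the $q$-th largest weight. From $\min\{1,x\}\le x^p$ and $q\gamma_q=\sum_i\min\{a_i,\gamma_q\}$ we get
\begin{equation}\label{gamma}
\gamma_q^p\le\frac{\tr\A^p}q\quad(0\le p\le1),\qquad\gamma_q\le\frac2q\sum_{i>q/2}a_i.
\end{equation}
In particular, $\gamma_q\le Ca_q$ under Assumption 5. All statements about $\bL_t$ apply to $\bR_t$ after transposition.

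\begin{proof}[Proof of Lemma \ref{lem:basis}]
For $k\ge1-\tau$, the matrix $\bP_{k-1}$ diagonalizes $\bL_t$ for a deterministic $t\in[k-T,k-1]$, and at least $\lceil m/n\rceil$ gradients have been drawn by time $t$. Let $\chi_{u,i,j}=\G'_{u,i,j}/\sqrt{d_{u,i,j}}$, with $d_{u,i,j}$ as in (\ref{d-def}). Because the basis is fixed given $\F_{u-1}$, this variable is a unit linear functional of $\Z_u$ plus a shift of size at most $1$. The same is true of each entry of $\Y_u$. Let $\cE$ be the event that:
\begin{itemize}
\item the conclusions of Lemma \ref{lem:eig} hold for $\bL_t$ and $\bR_t$ at all the above times $t$;
\item $\chi_{u,i,j}^2\le6\ell$ and $\Y_{u,i,j}^2\le6\ell$ for all $u,i,j$;
\item if $N\ge4\kappa\ell$, then $\sum_{k-\tau<u\le k}\beta^{k-u}\chi_{u,i,j}^2\ge N/(4\kappa)$ for all $1\le k\le K$ and all $i,j$.
\end{itemize}
Each inequality in the second item fails with probability at most $2e^{-\ell}$. For the third item, Assumption 2 gives $\E\exp(-\sum_u\beta^{k-u}\chi_{u,i,j}^2)\le e^{-N/(2\kappa)}$, so each inequality fails with probability at most $e^{-\ell}$. Hence $\Pr(\cE^c)\le113m^2(K+2\tau)e^{-\ell}\le1/(mnNK)$ by (\ref{ell}).

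(i) Set $\bar a_i=\gamma_{\lceil i/(2C_1\ell)\rceil}$, with $C_1$ from Lemma \ref{lem:eig}. By (\ref{gamma}), $\sum_i\bar a_i^p\lesssim\tr\A^p$, and $\bar a_i\lesssim a_i$ under Assumption 5. Split a vector as $\x=\sum_j\x_j$, where $\x_j$ is spanned by the columns of $\bP_{k-1}$ with index in $[2^j,2^{j+1})$. Then $\x^T\A\x\le\ell\sum_j\x_j^T\A\x_j$, and Lemma \ref{lem:eig}(a) bounds each term as required.

(ii) By (i), $(\G'_{u,i,j})^2\le6\ell d_{u,i,j}\lesssim\bar a_i\bar b_j$ for $u\ge1-\tau$. Earlier gradients contribute at most $6\ell\beta^\tau a_1b_1\le\varepsilon$ to $\V_{k,i,j}$. Finally, $\varepsilon\le a_mb_n\le\bar a_i\bar b_j$.

(iv) Lemma \ref{lem:eig}(c) gives $d_{u,i,j}\gtrsim a_ib_j$ for $u>k-\tau$. The claim follows from the third item defining $\cE$.

(iii) Each column $\y$ of $\Y_u$ with $u>k-\tau$ has $\E[\y\y^T|\F_{k-\tau}]\preceq2\I$. For $u\le k-\tau$ we have $t-u\ge\lceil m/n\rceil+N\ell$, while $\omega_q\ge(1-\beta)\beta^{\lceil m/n\rceil}b_n$. So on $\cE$ these older columns contribute at most $Ne^{-\ell}(b_1/b_n)\cdot6mn\ell\,\I\preceq\I$ to $\Y\W_q\Y^T$. It follows that
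\[
\E[\one\Y\W_q\Y^T|\F_{k-\tau}]\preceq3q\I.
\]
Let $\bPi_r$ and $\bPi'_{r'}$ project onto the first $r$ columns of $\bP_{k-1}$ and the first $r'$ columns of $\bQ_{k-1}$. Lemma \ref{lem:eig}(b) now gives $\E[\one\bPi_r|\F_{k-\tau}]\lesssim\A/a_r$, and likewise for $\bPi'_{r'}$. The two projectors are dependent. However, each is at most $\I$, so $\mathcal M=\E[\one\bPi_r\otimes\bPi'_{r'}|\F_{k-\tau}]$ satisfies
\[
\mathcal M\lesssim(\A/a_r)\otimes\I\qquad\text{and}\qquad\mathcal M\lesssim\I\otimes(\B/b_{r'}).
\]
The operator geometric mean is monotone in both arguments, and for commuting operators it is the square root of their product \citep{kubo}. Therefore $\sqrt{a_rb_{r'}}\,\mathcal M\lesssim\Sigma^{1/2}$. By Assumption 5, $\cD_k\preceq C\sum_{r,r'}\sqrt{a_rb_{r'}}\,\bPi_r\otimes\bPi'_{r'}$, where $r$ and $r'$ run over the distinct values of $\min\{2^j,m\}$ and $\min\{2^j,n\}$, $j\ge0$. This sum has at most $\ell^2$ terms, which proves (iii).
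\end{proof}

Part (iii) holds only on average over the basis. The following lemma shows that this suffices, because the true gradient moves slowly.

\begin{lemma}\label{lem:avg}
Under Assumptions 1--3 and 5,
\[
\sum_{k=1}^K\E\|\nabla_k\|_-^2\lesssim\sum_{k=1}^K\E\left[\one\|\nabla_k\|_{\cD_k^{-1}}^2\right]+L_0\eta^2\tau^2\sum_{k=1}^K\E\left[\one\|\U_k\|_H^2\right]+S.
\]
\end{lemma}
\begin{proof}
Let $\Gamma'=\ell^C$ be the factor in Lemma \ref{lem:basis}(iii). Apply $\|\nabla_k\|_{\cD_k^{-1}}^2\ge2\langle\nabla_k,\X\rangle-\|\X\|_{\cD_k}^2$ with the $\F_{k-\tau}$-measurable matrix $\X=\Sigma^{-1/2}\nabla_{k-\tau}/\Gamma'$. Assumption 3 gives $\|\nabla f\|_-^2\le S$ everywhere, so
\begin{align*}
\Gamma'\E\left[\one\|\nabla_k\|_{\cD_k^{-1}}^2\right]&\ge2\E\left[\one\langle\nabla_k,\Sigma^{-1/2}\nabla_{k-\tau}\rangle\right]-\E\|\nabla_{k-\tau}\|_-^2\\
&\ge\E\|\nabla_k\|_-^2-\E\left[\one\|\nabla_k-\nabla_{k-\tau}\|_-^2\right]-2S\Pr(\cE^c).
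\end{align*}
By Assumption 1, $\|\nabla_k-\nabla_{k-\tau}\|_-^2\le L_0\|\X_k-\X_{k-\tau}\|_H^2\le L_0\eta^2\tau\sum_{t=\max\{1,k-\tau\}}^{k-1}\|\U_t\|_H^2$. Now sum over $k$.
\end{proof}

The next lemma is the core of the analysis. The matrix $\bL_t$ need not concentrate, since a few columns can carry most of the weight. Truncating the weights at $\omega_q$ raises the effective sample size to at least $q$, and changes $\bL_t$ by rank at most $q$. We choose $q$ separately for each eigenvector. The split into a head and a tail is in the spirit of \citet{halko} and \citet{bartlett}.

\begin{lemma}\label{lem:eig}
Let Assumptions 2--3 hold. Let $\bp_1,\dots,\bp_m$ be any ordered orthonormal eigenbasis of $\bL_t$, and let $\bPi_r=\sum_{i\le r}\bp_i\bp_i^T$. With probability at least $1-54m^2e^{-\ell}$, the following hold for all $r$:
\begin{enumerate}
\item[(a)] $\x^T\A\x\le C\gamma_{\lceil r/(C_1\ell)\rceil}$ for every unit $\x\in\operatorname{span}\{\bp_r,\dots,\bp_m\}$;
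\item[(b)] under Assumption 5, either $a_r\bPi_r\lesssim\A$ or $a_r\bPi_r\lesssim q^{-1}\A^{1/2}\Y\W_q\Y^T\A^{1/2}$, where the alternative and $q\le m$ are deterministic;
\item[(c)] under Assumption 5, $\bp_r^T\A\bp_r\gtrsim a_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For all $h,q\le m$, apply Lemma \ref{lem:rm} with $\bLam$ equal to $\A_h$, the projector onto its heavy coordinates, or the projector onto the first $h$ coordinates, and with $\bOm$ equal to $\W_q$ or the projector onto its heavy coordinates. There are at most $6m^2$ pairs, which gives the stated probability. The rest of the proof is deterministic.

Delete from $\bF$ the rows that are heavy for $\A_h$ and the columns that are heavy for $\W_q$. What remains is a submatrix of $\sqrt{\gamma_h\omega_q}\,\A_h^{1/2}\Y\W_q^{1/2}$. By interlacing, the decreasing eigenvalues of $\bL_t$ satisfy, for $h+q<m$,
\begin{equation}\label{interlace}
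\lambda_{h+q+1}(\bL_t)\le C_0(h+q+\ell)\gamma_h\omega_q.
\end{equation}

(a) Put $C_1=7C_0$ and $h=\lceil r/(C_1\ell)\rceil$. If $h=1$, the claim follows from $\gamma_1=\tr\A$. Otherwise $h\le2r/(C_1\ell)$, so $q=C_0(h+\ell)$ satisfies $h+q\le3C_0h\ell<r$. For $\y=\A^{1/2}\x$, (\ref{interlace}) gives
\[
\|\W_q^{1/2}\Y^T\y\|^2\le\x^T\bL_t\x/\omega_q\le Cq\gamma_h.
\]
Split $\y=\y_1+\y_2$ into its heavy and light parts for $\A_h$. Then $\y_2=\sqrt{\gamma_h}\A_h^{1/2}\x_2$, where $\x_2$ is the light part of $\x$. So $\|\y_2\|^2\le\gamma_h$, and $\|\W_q^{1/2}\Y^T\y_2\|^2\le Cq\gamma_h$ by Lemma \ref{lem:rm}(a). Lemma \ref{lem:rm}(b) now yields
\[
q\|\y_1\|^2/C_0\le\|\W_q^{1/2}\Y^T\y_1\|^2\le Cq\gamma_h.
\]
Hence $\x^T\A\x=\|\y_1\|^2+\|\y_2\|^2\le C\gamma_h$.

(b) Now put $q=C_0(r+\ell)$ and $h=C_0(q+\ell)$, so that $h\lesssim r$. If $h>m$, then $a_r\lesssim a_m$ by Assumption 5, and both (b) and (c) follow from $\A\succeq a_m\I$. Suppose that $h\le m$. The min-max principle on the first $r$ coordinates and Lemma \ref{lem:rm}(b) give $\lambda_r(\bL_t)\ge q\omega_qa_r/C_0$. Thus every unit $\x$ in the range of $\bPi_r$ can be written as
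\[
\x=\bF\bv,\qquad\omega_q\|\bv\|^2\le\frac{C_0}{qa_r}.
\]
Split $\bc=\W^{1/2}\bv=\bc_1+\bc_2$ into its heavy and light parts for $\W_q$. Then $\bc_2=\sqrt{\omega_q}\W_q^{1/2}\bv_2$, where $\bv_2$ is the light part of $\bv$. We have
\[
\|\A_h^{1/2}\Y\bc\|^2\le\frac{\|\x\|^2}{\gamma_h}\lesssim\frac1{a_r},\qquad\|\A_h^{1/2}\Y\bc_2\|^2\le\frac{Ch}{qa_r},
\]
where the second bound uses Lemma \ref{lem:rm}(a). Lemma \ref{lem:rm}(c) then gives $\|\bc_1\|^2\lesssim1/(qa_r)$. Since $\x=\A^{1/2}\Y\W_q^{1/2}(\bc_1+\sqrt{\omega_q}\bv_2)$, there is $\Gamma''=\ell^C$ such that
\begin{equation}\label{repr}
(\x^T\z)^2\le\frac{\Gamma''}{qa_r}\|\W_q^{1/2}\Y^T\A^{1/2}\z\|^2\qquad\text{for all }\z.
\end{equation}
Maximizing over $\x$ proves (b).

(c) Take $\x=\z=\bp_r$ in (\ref{repr}). For $q\le h'\le m$, write $\A^{1/2}\x=\A_{h'}^{1/2}\y'$, where $\|\y'\|^2\le\x^T\A\x+\gamma_{h'}$. Lemma \ref{lem:rm}(a) and Assumption 5 give
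\[
\frac{qa_r}{\Gamma''}\le Ch'\left(\x^T\A\x+\gamma_{h'}\right)\le Ch'\x^T\A\x+Cqa_r\left(\frac q{h'}\right)^{\alpha_1-1}.
\]
Choose $h'=q\lceil(2C\Gamma'')^{1/(\alpha_1-1)}\rceil\lesssim r$. If $h'\le m$, the last term is at most half of the left-hand side, and (c) follows. If $h'>m$, then again $a_r\lesssim a_m$.
\end{proof}

Inequality (\ref{interlace}) also shows that the eigenvalues of $\bL_t$ are poor estimates. Let $a_i=b_i=i^{-\alpha}$ with $\alpha>1$. Since $\sum_l\min\{1,xl^{-\alpha}\}\le Cx^{1/\alpha}$, the definition of $\omega_q$ gives $q\le CN(N\omega_q)^{-1/\alpha}$, that is, $\omega_q\le CN^{\alpha-1}q^{-\alpha}$. Taking $h=q=\lfloor(r-1)/2\rfloor$ gives, with high probability and for $r\ge3$,
\begin{equation}\label{wrong}
\lambda_r(\bL_t)\lesssim(N/r)^{\alpha-1}a_r.
\end{equation}
So the eigenvalues used by Shampoo need a window nearly linear in $m$ to reach the accuracy that $\V_k$ has with a logarithmic window.

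The last lemma supplies the probabilistic estimates. It uses two standard results \citep[Sections 8.5--8.7]{vershynin}. The first is Talagrand's comparison inequality: if $\E e^{\langle\z,\x\rangle}\le e^{\|\x\|^2/2}$ for all $\x$, and $\mathcal X$ is a subset of the unit ball containing $\0$, then with probability at least $1-2e^{-\ell}$,
\[
\sup_{\x\in\mathcal X}|\langle\z,\x\rangle|\le C\Big(\E\sup_{\x\in\mathcal X}\langle\mathbf g,\x\rangle+\sqrt\ell\Big),
\]
where $\mathbf g$ is standard Gaussian. The second is Chevet's inequality: $\E\|\bLam^{1/2}\G\bOm^{1/2}\|_{op}\le C(\sqrt{\tr\bLam}+\sqrt{\tr\bOm})$ for a standard Gaussian matrix $\G$ and $\0\preceq\bLam,\bOm\preceq\I$. Both constants are absolute.

\begin{lemma}\label{lem:rm}
Let Assumptions 2--3 hold. Let $\bLam$ and $\bOm$ be deterministic diagonal matrices with entries in $[0,1]$ and traces $h$ and $q$. For an integer $C_0\ge1$ depending only on $\kappa$, each statement below holds with probability at least $1-3e^{-\ell}$.
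\begin{enumerate}
\item[(a)] $\|\bLam^{1/2}\Y\bOm^{1/2}\|_{op}^2\le C_0(h+q+\ell)$.
\item[(b)] If $\bLam$ is a projector and $q\ge C_0(h+\ell)$, then $\|\bOm^{1/2}\Y^T\y\|^2\ge q\|\y\|^2/C_0$ on the range of $\bLam$.
\item[(c)] If $\bOm$ is a projector and $h\ge C_0(q+\ell)$, then $\|\bLam^{1/2}\Y\bc\|^2\ge h\|\bc\|^2/C_0$ on the range of $\bOm$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\Y=\Z+\bar\Y$, where $\Z$ has blocks $\Z_u$, and let $\bOm_u$ be the corresponding diagonal blocks of $\bOm$. Assumption 3 gives $\|\bar\Y_u\|_{op}\le1$, so
\begin{equation}\label{signal}
\|\bar\Y\bOm^{1/2}\|_{op}^2\le\sum_u\|\bOm_u\|_{op}\le q.
\end{equation}
By the tower property, the first bound in Assumption 2 holds unconditionally for the whole matrix $\Z$. Apply the two cited inequalities to $\mathcal X=\{\bLam^{1/2}\x\y^T\bOm^{1/2}:\|\x\|,\|\y\|\le1\}$. This proves (a) for $\Z$, and then for $\Y$, with an absolute constant and failure probability $2e^{-\ell}$.

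(b) Fix a unit $\y$. The map $\Z_u\mapsto\bOm_u^{1/2}\Z_u^T\y$ has operator norm at most $1$ and squared Frobenius norm $\tr\bOm_u$. Applying Assumption 2 at each time gives $\E\exp(-\|\bOm^{1/2}\Y^T\y\|^2)\le e^{-q/\kappa}$. Hence $\|\bOm^{1/2}\Y^T\y\|^2\ge q/(2\kappa)$ except with probability $e^{-q/(2\kappa)}$. By (a), $\y\mapsto\bOm^{1/2}\Y^T\y$ is $C\sqrt q$-Lipschitz on the range of $\bLam$. It therefore suffices to take a union bound over a net of its unit sphere with mesh depending only on $\kappa$. Such a net has at most $e^{Ch}$ points, and $e^{Ch-q/(2\kappa)}\le e^{-\ell}$ for large $C_0$.

(c) Fix a unit $\bc$ with blocks $\bc_u$, and put $\bm\xi_u=\bLam^{1/2}\Z_u\bc_u$ and $s_u=\|\bc_u\|^2$. For $0<\lambda\le1/8$ and $\F_{u-1}$-measurable $\x$, the Cauchy--Schwarz inequality and Assumption 2 give
\begin{align*}
\E_ue^{-\lambda\|\x+\bm\xi_u\|^2}&\le e^{-\lambda\|\x\|^2}\left(\E_ue^{-4\lambda\langle\x,\bm\xi_u\rangle}\right)^{1/2}\left(\E_ue^{-2\lambda\|\bm\xi_u\|^2}\right)^{1/2}\\
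&\le\exp\left(-(\lambda-4\lambda^2s_u)\|\x\|^2-\lambda s_uh/\kappa\right).
\end{align*}
Apply this backward in time to the partial sums of $\bm\xi_u$, starting from $\lambda=1/8$. Each step lowers $\lambda$ by at most $s_u/16$, and $\sum_us_u=1$, so $\lambda\ge1/16$ throughout. We obtain $\E\exp(-\|\bLam^{1/2}\Z\bc\|^2/8)\le e^{-h/(16\kappa)}$. Thus $\|\bLam^{1/2}\Z\bc\|^2\ge h/(4\kappa)$ except with probability $e^{-h/(32\kappa)}$. The net argument in (b) gives $\|\bLam^{1/2}\Z\bc\|^2\ge h/(16\kappa)$ for all unit $\bc$ in the range of $\bOm$. By (\ref{signal}), replacing $\Z$ by $\Y$ changes the norm by at most $\sqrt q\le\sqrt{h/C_0}$. This proves (c) for large $C_0$.
\end{proof}

\section{Lower Bounds for Adam, Shampoo, and Muon}

We now show that the usual alternatives do not attain (\ref{rate2}). In this section $c$ and $C$ are positive absolute constants. Let $m\ge8$ and $n\le m$ be powers of two. Let $a_i=b_i=i^{-4}$, with eigenvectors given by normalized Hadamard matrices, and let the $\Z_k$ be independent standard Gaussian matrices. Take $\X_1=\0$. Let $\mathcal C_\Delta$ consist of the functions that satisfy Assumption 1 with $H=\Sigma^{1/2}$, $\|\nabla f\|_{\Sigma^{-1}}\le1$, and $f(\0)-f^*\le\Delta$. Then Assumptions 1--5 all hold, and $\tr H=S<3$. Theorem \ref{thm1} gives SOAP the rate $\widetilde{\mathcal O}(\sqrt{\Delta/K})$ on $\mathcal C_\Delta$ as soon as $K\ge N+1/\Delta+\tau^4\Delta$.

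Consider a method $\X_{k+1}=\X_k-\eta\U_k$ with at most $K$ warm-up samples. Suppose that $\U_k$ is a function of the observed gradients that is odd in $\G_k$ and even in each earlier gradient. We call the method \emph{$\zeta$-aligned}, for $\zeta\ge1$, if there is $\nu>0$ such that for all $k\ge1$,
\begin{equation}\label{aligned}
\|\U_k\|_{op}\le\zeta\nu\left(\|\G_k\|_F+\|\G_k\|_F^{-1}\right)\ \text{ for all inputs},\qquad\E\langle\U_k,\G_k\rangle\ge\nu\ \text{ on every }f\in\mathcal C_\Delta.
\end{equation}
Lemma \ref{lem:methods} verifies this for the standard methods, with $\zeta$ independent of the dimension and the damping. For fixed $\beta$, the theorem below therefore separates them from SOAP by $\widetilde\Omega(m^{1/4})$ in the rate, which corresponds to $\widetilde\Omega(\sqrt m)$ in the number of iterations. Adam is the case $\bP_k=\I$, $\bQ_k=\I$, so (\ref{rate2}) cannot be extended to arbitrary orthogonal projection matrices. The lower bound does not cover momentum or step size schedules, and it covers Shampoo with both exponents equal to $1/2$ only for $n=1$.

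\begin{theorem}\label{thm3}
Let $0<\Delta\le m^{-5}$ and $K\ge(2\zeta)^Cm/\Delta$. For every $\zeta$-aligned method and every $\eta>0$, there is a convex $f\in\mathcal C_\Delta$ such that
\[
\frac1K\sum_{k=1}^K\E\|\nabla f(\X_k)\|_{\Sigma^{-1/2}}^2\ge(2\zeta)^{-C}m^{1/4}\sqrt{\frac\Delta K}.
\]
\end{theorem}
\begin{proof}
We work in the eigenbasis of $\Sigma$, where entry $(i,j)$ has noise level $\sigma_{ij}=(ij)^{-2}$. On $\mathcal C_\Delta$ we have $\E_k\G_{k,i,j}^2\le2\sigma_{ij}^2$ and $\E_k\|\G_k\|_F^2\le3$. Also $\E_k\|\G_k\|_F^{\pm4}\le C$; for the negative moment, use five Gaussian entries of the first column. Hence $\E_k\|\U_k\|_{op}^4\le(C\zeta\nu)^4$. This also holds if $\G_k$ is replaced by pure noise.

Write $[\X]$ for the block of $\X$ with indices $i,j\le h$. The sum of $\sigma_{ij}$ outside this block is at most $4/h$, so (\ref{aligned}) gives $\nu\le(3\E\|[\U_k]\|_F^2)^{1/2}+C\zeta\nu/h$. For suitable $h=\lceil C\zeta\rceil$ and $\rho=C\zeta^{3/2}\ge1$, we therefore have
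\begin{equation}\label{top}
\E\|[\U_k]\|_F^2\ge\nu^2/12,\qquad\E_k\|[\U_k]\|_F^4\le(\rho\nu)^4.
\end{equation}
Define $\mu>0$ by $\mu^4=c_1\sqrt m\Delta/(\rho\zeta K)$, where $c_1\le1/2$ is a small absolute constant. The condition on $K$ ensures that $\mu\le1/(28\rho)$, $\mu^2\le\Delta$, and $K\mu^2\ge1$. It suffices to bound the average from below by $(2\zeta)^{-C}\mu^2$.

\emph{Large steps: $\eta\nu\ge2000\rho\mu^2$.} Let $f(\X)=h^{-4}\psi(\|[\X]\|_F)$, where $\psi(0)=0$ and $\psi'(x)=\min\{x,\mu\}$. Since $\sigma_{ij}\ge h^{-4}$ on the block, we have $f\in\mathcal C_\Delta$ and $\|\nabla f\|_{\Sigma^{-1}}\le\mu$. Given $\F_{k-1}$, the $\chi^2$ divergence of $\G_k$ from pure noise is thus at most $e^{\mu^2}-1\le4\mu^2$. Under pure noise, $\U_k$ has conditional mean zero because it is odd. The Cauchy--Schwarz inequality gives $\|\E_k[\U_k]\|_F\le2\rho\nu\mu\le\nu/14$ for the block $[\U_k]$.

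Let $J=\lfloor(28\rho\mu)^{-2}\rfloor$, so that $1\le J\le K/2$. Split $\sum_{t=k}^{k+J-1}[\U_t]$ into its predictable part and its martingale part. The predictable part has norm at most $\sqrt J\nu/14$. By (\ref{top}), the norm of the martingale part has second moment at least $J\nu^2/24$. By Burkholder's inequality, its fourth moment is at most $CJ^2\rho^4\nu^4$. The Paley--Zygmund inequality shows that this norm is at least $\sqrt J\nu/7$ with probability at least $c\rho^{-4}$. On that event,
\[
\|[\X_{k+J}]-[\X_k]\|_F\ge\eta\nu\sqrt J/14\ge2\mu.
\]
So one of the two blocks has norm at least $\mu$, and $\|\nabla f\|_-^2\ge h^{-8}\mu^2$ at that iterate. Summing over $k\le K-J$ bounds the average from below by $c\rho^{-4}h^{-8}\mu^2$.

\emph{Small steps: $\eta\nu<2000\rho\mu^2$.} First run the method on $f=0$. Since $\sum_i\U_{k,i,1}^2\le\|\U_k\|_{op}^2$, there is an index $i$ with $\sum_k\E\U_{k,i,1}^2\le CK\zeta^2\nu^2/m$. Put $\sigma=\sigma_{i1}\in[m^{-2},1]$, $u_k=\U_{k,i,1}$, and $z_k=\G_{k,i,1}/\sigma$. By Markov's inequality, the event
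\begin{equation}\label{even}
\sum_{k=1}^Ku_k^2\le CK\zeta^2\nu^2/m,\qquad\sum_{k=1}^Kz_k^2\le CK
\end{equation}
has probability at least $31/32$. It depends only on the unsigned gradients $\{\G_k,-\G_k\}$.

Next run the method on the linear function $g(\X)=\sigma\delta\X_{i1}$, where $\delta=\mu/\sqrt\sigma$. Note that $K\delta^4\le c_1m^{9/2}\Delta\le1/2$. The gradients are independent, and each unsigned gradient has likelihood ratio $e^{-\delta^2/2}\cosh(\delta z_k)$ with respect to pure noise. This ratio has second moment $\cosh(\delta^2)$. Over at most $2K$ samples, the joint ratio has second moment at most $e^{K\delta^4}\le2$. By the Cauchy--Schwarz inequality, (\ref{even}) still has probability at least $3/4$.

Given the unsigned gradients, the $u_k$ are independent, have fixed absolute values, and have means of size at most $|u_k|\tanh(\delta|z_k|)$. Kolmogorov's maximal inequality, (\ref{even}), and $K\delta^2\ge1$ show that with probability at least $(3/4)^2$,
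\[
\max_{k\le K}\Big|\sum_{t=1}^ku_t\Big|\le\delta\sum_{k=1}^K|u_kz_k|+2\Big(\sum_{k=1}^Ku_k^2\Big)^{1/2}\le\frac{C\zeta\nu K\delta}{\sqrt m}.
\]
On this event, $|g(\X_k)|\le C\eta\nu\zeta K\mu^2/\sqrt m\le Cc_1\Delta\le\Delta/2$ for all $k$, provided that $c_1$ is small enough.

Finally, let $f=g$ wherever $g\ge-\Delta/2$. Beyond that point, let the slope in $\X_{i1}$ fall linearly to zero with curvature $\sigma$, and then stay at zero. The function drops by a further $\mu^2/2\le\Delta/2$, so $f$ is convex and belongs to $\mathcal C_\Delta$. With the same noise, the runs on $f$ and $g$ coincide on the above event. There $\|\nabla f(\X_k)\|_-^2=\sigma\delta^2=\mu^2$ for all $k$, so the average is at least $\mu^2/2$.
\end{proof}

It remains to check condition (\ref{aligned}).

\begin{lemma}\label{lem:methods}
For every $\beta\in(0,1)$ and $\varepsilon>0$, the following momentum-free methods are $CN$-aligned: SGD; Muon; Adam; Shampoo with $\U_k=(\bL_k+\varepsilon\I)^{-p}\G_k(\bR_k+\varepsilon\I)^{p-1/2}$ for any $p\in[0,1/2]$; full-matrix Adam, which is the case $p=1/2$ applied to the vectorized gradient; and, for $n=1$, Shampoo with both exponents equal to $1/2$.
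\end{lemma}
\begin{proof}
All of these updates have the required parity. We use $\E\|\G_k\|_F\ge\sqrt{2/\pi}$, $\E\tr\bL_k\le3$, and $\E[x^2/y]\ge(\E x)^2/\E y$ for $y>0$.

For SGD, $\U_k=\G_k$, and we take $\nu=1$. For Muon, $\U_k$ is the polar factor of $\G_k$. So $\|\U_k\|_{op}\le1$ and $\langle\U_k,\G_k\rangle\ge\|\G_k\|_F$, and we take $\nu=\sqrt{2/\pi}$.

For Shampoo, we have $\G_k\G_k^T\preceq N\bL_k$ and $\G_k^T\G_k\preceq N\bR_k$. Factor $\G_k$ as $(\G_k\G_k^T)^p\,\mathbf O\,(\G_k^T\G_k)^{1/2-p}$, where $\mathbf O$ is its polar factor. Operator monotonicity of $x^{2p}$ and $x^{1-2p}$ gives $\|\U_k\|_{op}\le\sqrt N$. Also $\|\U_k\|_{op}\le\|\G_k\|_F/\sqrt\varepsilon$ and $\langle\U_k,\G_k\rangle\ge\|\G_k\|_F^2/\sqrt{\tr\bL_k+\varepsilon}$. So $\nu=c(1+\varepsilon)^{-1/2}$ works. The same argument covers full-matrix Adam.

For $n=1$ and both exponents equal to $1/2$, the update has the extra factor $(\tr\bL_k+\varepsilon)^{-1/2}$. Then $\|\U_k\|_F\le\min\{N/\|\G_k\|_F,\|\G_k\|_F/\varepsilon\}$, and $\nu=c(1+\varepsilon)^{-1}$ works.

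For Adam, $\|\U_k\|_F\le\min\{\sqrt{Nmn},\|\G_k\|_F/\sqrt\varepsilon\}$. In the original coordinates, the Hadamard eigenvectors give every entry of $\G_k$ the conditional variance $\tr\Sigma/(mn)$. Its squared conditional mean is no larger, because $\|\nabla f\|_{\Sigma^{-1}}\le1$. Therefore
\[
\E\langle\U_k,\G_k\rangle\ge\sum_{i,j}\frac{(\E|\G_{k,i,j}|)^2}{\sqrt{\E\V_{k,i,j}+\varepsilon}}\ge c\left(\frac1{mn}+\varepsilon\right)^{-1/2},
\]
and we take $\nu$ to be the right-hand side.
\end{proof}

\end{document}
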